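# Intrinsic Dimension in Discriminant Analysis: A Johnson–Lindenstrauss Theorem for the Bayes Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

An invertible transformation of the features reduces a classification problem to $r$ dimensions, with tolerance $\delta$, if keeping only its first $r$ coordinates raises the Bayes error by at most $\delta$. It is shown that every problem with $k$ classes, whatever its dimension and class distributions, can be reduced to $O(\varepsilon^{-2}\log(k/\delta))$ dimensions by a smooth, problem dependent transformation that distorts distances by a factor of at most $1+\varepsilon$, $0<\varepsilon\le1$. For $\delta\le1/4$ this order is optimal in the worst case over dimensions and distributions, and the optimal order is also found for every larger distortion. Exact reduction is then considered. Homeomorphisms of $\mathbb R^p$ in the Sobolev class $W^{1,q}_{\rm loc}$ reduce every problem to $\min(p,\lfloor q\rfloor+1)$ coordinates without loss, and this number is necessary for two equiprobable, concentric, spherical normal classes.

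*AMS subject classifications:* 62H30, 46E35.

*Key words and phrases:* Bayes error, bi-Lipschitz distortion, dimension reduction transformation, intrinsic dimension, Sobolev homeomorphism.

## 1. INTRODUCTION: BAYES ERROR AND INTRINSIC DIMENSION

A discriminant problem is specified by the joint distribution of a feature vector $x\in\mathbb R^p$ and a class label $g\in\{1,\dots,k\}$, where some prior probabilities may be zero. Let $\mu$ be the distribution of $x$, $L[d]=P[d(x)\ne g]$ the probability of error of a rule $d$, and $L^*=\min_dL[d]$ the Bayes error. For an invertible transformation $y=t(x)$ of $\mathbb R^p$, write $\mathbf y_r=(y_1,\dots,y_r)'$. The cost of discarding the other coordinates is
$$e_r(t)=\min_d P[d(\mathbf y_r)\ne g]-L^*,$$
the minimum being over Borel rules on $\mathbb R^r$.

Velilla and Hernández (2001) call $t$ a *dimension reduction transformation* when $e_r(t)=0$ for some $r<p$. They define the *intrinsic dimension* as the least attainable $r$, regard its determination as infeasible in general, and treat linear examples. Linear reductions have an extensive theory (see e.g. Schott, 1993, or Cook and Yin, 2001), but they admit no bound free of $p$. For instance, let $x\sim N_p(0,I)$ and let $g$ record the sign of $|x|^2-p$. For fixed $r$, the error of the best $r$ linear coordinates tends to $1/2$ as $p\to\infty$.

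For nonlinear transformations two extremes are known. A Borel isomorphism stores all of $x$ in one coordinate (see e.g. Hatko, 2013, who follows a suggestion of Pestov), and even a continuous function does so almost everywhere (Denny, 1964). Such maps do not respect distances. On the other hand, the topology of the classes can prevent invertible networks from separating them exactly (Dupont, Doucet and Teh, 2019; Ren and Lim, 2026). The aim of this paper is to find how many coordinates are needed when the transformation is required to respect distances.

**Definition 1** *The distortion of a bi-Lipschitz bijection $t$ of $\mathbb R^p$ is $\mathrm{Lip}(t)\,\mathrm{Lip}(t^{-1})$. The intrinsic dimension $R(\delta,D)$ of a problem is the least $r\in\{1,\dots,p\}$ such that $e_r(t)\le\delta$ for some $t$ of distortion at most $D$. The supremum of $R(\delta,D)$ over all $p$ and all problems with $k$ classes is denoted by $N(k,\delta,D)$.*

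The main result gives the order of $N$ in all three arguments. Put
$$\kappa(D)=\log\frac{(1+\sqrt D)^2}{4\sqrt D}=2\log\cosh\frac{\log D}{4}.$$

**Theorem 2** *There is an absolute constant $c>0$ such that, for all $k\ge2$, $0<\delta\le1/4$ and $D>1$,*
$$c\,\frac{\log(k/\delta)}{\kappa(D)}\ \le\ N(k,\delta,D)\ \le\ \left\lceil\frac{\log(k/\delta)}{\kappa(D)}\right\rceil .$$

Since $\kappa(1+\varepsilon)\sim\varepsilon^2/16$, the order for small distortion is $\varepsilon^{-2}\log(k/\delta)$. This is the form of the lemma of Johnson and Lindenstrauss (1984), with the number of classes in place of the number of points. The upper bound requires no densities, no margin between the classes and no low dimensional support. For example, every problem with 1000 classes is reduced to at most 98 coordinates with tolerance $0.01$ and distortion 4.

The upper bound is proved in section 2 and the lower bound in section 3. Section 4 treats the case $\delta=0$, and section 5 gives a data based version of the construction. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the Frobenius norm, $\nabla t$ the Jacobian matrix and $\mathrm{vol}$ Lebesgue measure.

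## 2. REDUCTIONS OF BOUNDED DISTORTION

The construction applies a periodic stretching and compression to each of the first $r$ coordinates, with a phase that depends on the class. It is a smooth and invertible form of the dither modulation used in digital watermarking (Chen and Wornell, 2001). Its error is controlled by the classical random coding argument (see e.g. Gallager, 1968, chap. 5).

Let $\varphi$ be a smooth positive function of period one with $\int_0^1\varphi=1$ and $\max\varphi/\min\varphi<D$. Put $\beta=(\int_0^1\sqrt\varphi)^2$. The density proportional to $D$ on an interval of length $1/(1+\sqrt D)$, and to 1 on the rest of $[0,1]$, gives the value $\beta=e^{-\kappa(D)}$. Smoothing it, and mixing it with a small multiple of the uniform density, shows that for given $k$ and $r$ an admissible $\varphi$ can be chosen with
$$(k-1)\beta^r<k\,e^{-r\kappa(D)}.\tag{1}$$

**Lemma 3** *Let $1\le r\le p$, $\eta>0$, and let $K_1,\dots,K_k\subseteq\mathbb R^p$ be closed sets at positive distance from one another. For each array $\omega=(\omega_{ij})\in[0,1]^{k\times r}$ there are a rule $d_\omega$ on $\mathbb R^r$ and a $C^\infty$ diffeomorphism $y=t_\omega(x)$ with the following properties.*

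*i) The distortion of $t_\omega$ is at most $D$, and $\sup_x|t_\omega(x)-x|\le\eta$.*

*ii) If $\omega$ is uniformly distributed then, for every $i$ and every fixed $x\in K_i$,*
$$P_\omega[d_\omega(\mathbf y_r)\ne i]\le(k-1)\beta^r.$$

**Proof.** Let $h$ be the inverse of $s\mapsto\int_0^s\varphi$. The function $w(s)=h(s)-s$ has period one and $|w|\le1$. The derivative $h'$ takes values in $[a_0,a_1]$, where $a_0\le1\le a_1$ and $a_1/a_0<D$. If $V$ is uniform modulo one, $h(V)$ has density $\varphi$ modulo one.

Take smooth functions $\chi_i:\mathbb R^p\to[0,1]$, with disjoint supports and bounded gradients, such that $\chi_i=1$ on $K_i$. For $\rho>0$ define $t_\omega$ by
$$y_j=x_j+\rho\,w\Big(\frac{x_j}{\rho}-\sum_{i=1}^k\chi_i(x)\,\omega_{ij}\Big)\quad(j\le r),\qquad y_j=x_j\quad(j>r).\tag{2}$$
The matrix $\nabla t_\omega$ is the sum of a diagonal matrix with entries in $[a_0,a_1]$ and a matrix of operator norm at most $C\rho$, where $C$ does not depend on $x$, $\omega$ or $\rho$. Hence $\mathrm{Lip}(t_\omega)\le a_1+C\rho$ and
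$$(t_\omega(x)-t_\omega(\tilde x))'(x-\tilde x)\ge(a_0-C\rho)|x-\tilde x|^2.$$
For small $\rho$ it follows that $t_\omega$ is a diffeomorphism of $\mathbb R^p$, with distortion at most $(a_1+C\rho)/(a_0-C\rho)\le D$ and displacement at most $\rho\sqrt r\le\eta$.

Let $d_\omega$ select the first $l$ that maximizes
$$S_l=\prod_{j=1}^r\varphi(y_j/\rho-\omega_{lj}).$$
Fix $x\in K_i$. Then $y$ depends only on row $i$ of $\omega$, and $y_j/\rho-\omega_{ij}=h(x_j/\rho-\omega_{ij})$. Modulo one, these $r$ variables are independent with density $\varphi$. For $l\ne i$, conditionally on row $i$, the variables $y_j/\rho-\omega_{lj}$ are independent and uniform modulo one. Therefore
$$P_\omega[S_l\ge S_i]\le E\sqrt{S_l/S_i}=\Big(\int_0^1\sqrt\varphi\Big)^r\Big(\int_0^1\frac{\varphi}{\sqrt\varphi}\Big)^r=\beta^r.$$
Summing over $l\ne i$ proves *ii)*. ■

**Theorem 4** *For every problem with $k$ classes, and every $1\le r\le p$, $D>1$ and $\eta>0$, there is a $C^\infty$ diffeomorphism $t$ of distortion at most $D$ such that $\sup_x|t(x)-x|\le\eta$ and*
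$$e_r(t)\le k\left(\frac{4\sqrt D}{(1+\sqrt D)^2}\right)^r.$$

**Proof.** Let $d^*$ be a Bayes rule. By regularity of $\mu$, choose compact sets $K_i\subseteq\{d^*=i\}$ such that the probability outside their union is smaller than the difference between the two sides of (1). By lemma 3 and Fubini's theorem, some $\omega$ satisfies $P[d_\omega(\mathbf y_r)\ne d^*(x)]\le ke^{-r\kappa(D)}$. This probability is an upper bound for $e_r(t_\omega)$. ■

Since $e_p(t)=0$ always, the upper bound of theorem 2 follows.

## 3. LOWER BOUNDS

The converse has to cover all bi-Lipschitz maps and all Borel rules. Put
$$\ell=\log D,\qquad\theta=\theta(D)=\min(\ell,\ell^2).$$
On $z>0$ the function $z^{-2}\log\cosh z$ decreases and $z^{-1}\log\cosh z$ increases. Comparison with the values at $\ell=1$ gives
$$\kappa(D)\ge\theta/17,\qquad\log\cosh(32\ell)\ge31\,\theta.\tag{3}$$
A bijection $s$ of $\mathbb R^p$ will be called *normalized* if
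$$D^{-1}|z-\tilde z|\le|s(z)-s(\tilde z)|\le|z-\tilde z|\quad\text{for all }z,\tilde z.\tag{4}$$
Rescaling and translating $y$ does not change $e_r(t)$. Hence, when $t$ has distortion at most $D$, either $t$ or $t^{-1}$ may be assumed normalized.

Write $\mathrm{KL}$ for Kullback–Leibler divergence, identifying a random vector with its law. The data processing inequality gives, for every event $E$,
$$P_1(E)\log\frac1{P_2(E)}\le\mathrm{KL}(P_1\,\|\,P_2)+\log2.\tag{5}$$

### 3.1 Transformations of a normal vector

The next lemma shows that the effect of a small distortion on a normal vector is of second order in $\ell$. This is the source of the factor $\varepsilon^{-2}$. Its last assertion is a Gaussian counterpart, with constants free of $p$, of geometric rigidity estimates such as that of Friesecke, James and Müller (2002). Hermite expansions are a standard tool in stability results of this kind (see e.g. De Philippis and Figalli, 2017).

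**Lemma 5** *Let $s$ be normalized, $Z\sim N_p(0,I)$ and $\nu=Es(Z)$. Then $E|s(Z)-\nu|^2\le p$ and*
$$\mathrm{KL}\big(s(Z)\,\|\,N_p(\nu,I)\big)\le p\theta.$$
*Moreover, $E|s(Z)-\nu-UZ|^2\le11p\theta$ for some orthogonal matrix $U$.*

**Proof.** Put $A=E\nabla s(Z)$, $\xi=s(Z)-\nu-AZ$ and $W=E\|\nabla s(Z)-A\|^2$. The Hermite expansion of $\xi$ contains only terms of degree at least two, so $E|\xi|^2\le W/2$. Consequently
$$E|s(Z)-\nu|^2=\|A\|^2+E|\xi|^2\le E\|\nabla s(Z)\|^2-W/2\le p.$$
The singular values $\sigma_j$ of $\nabla s$ lie almost everywhere in $[e^{-\ell},1]$, so that
$$\sigma_j^2-1-2\log\sigma_j\le e^{-2\ell}-1+2\ell\le2\theta.$$
By the change of variable formula, twice the divergence in the statement equals
$$E|s(Z)-\nu|^2-p-2E\log|\det\nabla s(Z)|\le E\sum_{j=1}^p(\sigma_j^2-1-2\log\sigma_j)-\frac W2\le2p\theta-\frac W2.$$
This proves the bound on the divergence. Since a divergence is nonnegative, it also proves $W\le4p\theta$.

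Almost everywhere, $\nabla s$ is within Frobenius distance $\sqrt p\,(1-e^{-\ell})\le\sqrt{p\theta}$ of the orthogonal group. Hence $\|A-U\|\le\sqrt W+\sqrt{p\theta}\le3\sqrt{p\theta}$ for some orthogonal $U$, and
$$E|s(Z)-\nu-UZ|^2=E|\xi|^2+\|A-U\|^2\le11p\theta.\qquad■$$

### 3.2 Heteroscedastic normal classes

The dependence on $\delta$ is already forced by two normal classes.

**Proposition 6** *Suppose $p\theta\ge1$, and consider equiprobable classes $N_p(0,I)$ and $N_p(0,S^2I)$ with $S=D^{32}$. If $t$ has distortion at most $D$ and $r\le p/4$, then $e_r(t)>e^{-5000p\theta}$.*

**Proof.** Let $f_1,f_2$ be the class densities, $P_1,P_2$ the corresponding laws, and $\sigma=\log S=32\ell$. The proof constructs two random points that share their reduced coordinates but should be assigned to different classes.

Assume $s=t^{-1}$ normalized. The map $x\mapsto Es(t(x)+Z)$ is continuous and within distance $\sqrt p$ of the identity, so it has a zero by Brouwer's theorem. After a translation of $y$, therefore, $Es(Z)=0$. Put
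$$X_1=s(Z),\qquad X_2=s(Z_1,\dots,Z_r,SZ_{r+1},\dots,SZ_p).$$
The first $r$ coordinates of $t(X_1)$ and $t(X_2)$ coincide.

By lemma 5, $\mathrm{KL}(X_1\|P_1)\le p\theta$. The map $Z\mapsto X_2/S$ satisfies (4) with $D^{33}$ in place of $D$, and $\theta(D^{33})\le1089\,\theta$. Comparison of $X_2$ with $X_1$ gives $|EX_2/S|^2\le(1-e^{-\sigma})^2p\le1024\,p\theta$. A second application of lemma 5 yields
$$\mathrm{KL}(X_2\|P_2)\le1089\,p\theta+\tfrac12|EX_2/S|^2\le1601\,p\theta.\tag{6}$$

Let $A_1=\{f_1\ge2f_2\}$ and $A_2=\{f_2\ge2f_1\}$. By (3),
$$P_1(A_1^c)\le\sqrt2\int\sqrt{f_1f_2}=\sqrt2\,(\cosh\sigma)^{-p/2}\le e^{-15p\theta},$$
so (5) gives $P[X_1\notin A_1]\le(1+\log2)/15<1/8$.

The set $A_2^c$ is a ball whose radius $\tau$ satisfies
$$\frac{\tau^2}{p}=\frac{2\sigma}{1-e^{-2\sigma}}\Big(1+\frac{\log2}{p\sigma}\Big)\le S\,e^{1/(p\sigma)}.$$
Its volume is at most $(2\pi e\tau^2/p)^{p/2}$. The map $Z\mapsto X_2$ has Jacobian at least $D^{-p}S^{3p/4}$ in absolute value. By Chebyshev's inequality $|Z|^2\ge p-4\sqrt p$ with probability at least $7/8$, and on this event the density of $Z$ is at most $(2\pi e)^{-p/2}e^{2\sqrt p}$. It follows that
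$$P[X_2\notin A_2]\le\frac18+\exp\Big(p\ell-\frac{p\sigma}4+\frac1{2\sigma}+2\sqrt p\Big)\le\frac18+e^{-4p\ell}<\frac16.$$
Here $p\theta\ge1$ has been used to bound each of $1$, $\sqrt p$ and $1/(2\sigma)$ by $p\ell$.

Thus, with probability at least $2/3$, both $X_1\in A_1$ and $X_2\in A_2$. Given a rule $d$ on $\mathbb R^r$, put $M_i=\{x\in A_i:d(\mathbf y_r)\ne i\}$. The rule takes the same value at $X_1$ and $X_2$, so $P[X_i\in M_i]\ge1/3$ for some $i$. For this $i$, (5) and the two divergence bounds give $P_i(M_i)\ge e^{-4803p\theta}/8$. The error of the rule exceeds $L^*$ by at least
$$\frac12\int_{M_i}|f_1-f_2|\ge\frac14P_i(M_i)\ge\frac{1}{32}e^{-4803p\theta}>e^{-5000p\theta}.\qquad■$$

### 3.3 Many classes

Let $p=bm$ and $x\sim N_p(0,I)$. Divide the coordinates into $b$ blocks of size $m$, and let $B_j$ be the orthogonal projection onto block $j$. Put $Q_j=|B_jx|^2-m$. In the *block problem* the label is the vector of signs of $Q_1,\dots,Q_b$. There are $2^b$ classes, and $L^*=0$.

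**Proposition 7** *There are absolute constants $0<\theta_0\le c_0$ and an integer $b_0$ with the following property. Let $\theta\le\theta_0$ and $m=\lfloor c_0/\theta\rfloor$, and let $b=1$ or $b\ge b_0$. In the block problem, $e_r(t)\ge0.3$ whenever $t$ has distortion at most $D$ and $r\le c_0p$.*

**Proof.** The law of $Q_j/\sqrt m$ is continuous for each $m$ and has a continuous limit as $m\to\infty$. Hence there is an absolute $\alpha\in(0,1)$ such that $P[|Q_j|\le4\alpha\sqrt m]\le1/40$ for all $m$. Markov's inequality, applied to the number of blocks in which this event occurs, gives
$$P\Big[\sum_j|Q_j|>2\alpha b\sqrt m\Big]\ge0.95.\tag{7}$$

Assume $t$ normalized, take $\nu$ and $U$ from lemma 5, and put $z=U'(t(x)-\nu)$. Writing $\gamma=N_p(0,I)$,
$$E|z|^2\le p,\qquad E|z-x|^2\le11p\theta,\qquad\mathrm{KL}(z\|\gamma)\le p\theta\le c_0b.\tag{8}$$
Observing $\mathbf y_r$ is equivalent to observing $\Pi z$, where $\Pi$ is an orthogonal projection of rank $r$. A rule is then a vector of signs $d_1(\Pi z),\dots,d_b(\Pi z)$. With $\Pi^\perp=I-\Pi$, define
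$$\tilde Q_j(z)=|B_j\Pi^\perp z|^2-\mathrm{tr}(B_j\Pi^\perp),\qquad T(z)=\frac1{b\sqrt m}\sum_jd_j(\Pi z)\,\tilde Q_j(z).$$
It will be shown that correct classification makes $T(z)$ large, and that this is unlikely because $z$ is close to normal.

By the Cauchy–Schwarz inequality and (8),
$$E\sum_j|\tilde Q_j(z)-\tilde Q_j(x)|\le E\big(|z-x|\,|z+x|\big)\le7p\sqrt\theta.$$
The difference $\tilde Q_j(x)-Q_j$ is the centered quadratic form with matrix $M_j=-\Pi B_j-\Pi^\perp B_j\Pi$. Its variance is $2\|M_j\|^2\le8\|B_j\Pi\|^2$, and $\sum_j\|B_j\Pi\|^2=r$. Therefore
$$E\sum_j|\tilde Q_j(x)-Q_j|\le3\sqrt{br}.$$
The variable $\Delta=\sum_j|\tilde Q_j(z)-Q_j|/(b\sqrt m)$ thus has mean at most $7\sqrt{m\theta}+3\sqrt{r/p}\le10\sqrt{c_0}$. For small $c_0$, $P[\Delta>\alpha]\le0.05$. If the rule is correct, then $T(z)\ge\sum_j|Q_j|/(b\sqrt m)-\Delta$. Using (7),
$$P[d=g]\le0.1+P[T(z)>\alpha].\tag{9}$$

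Under $\gamma$ the vectors $\Pi z$ and $\Pi^\perp z$ are independent. Given $\Pi z$, the variable $b\sqrt m\,T$ is then a centered normal quadratic form with eigenvalues in $[-1,1]$. Its moment generating function is at most $e^{2\lambda^2p}$ for $0\le\lambda\le1/4$. The choice $\lambda=\alpha/(4\sqrt m)$ gives $\gamma[T>\alpha]\le e^{-\alpha^2b/8}$. By (5) and (8),
$$P[T(z)>\alpha]\le\frac8{\alpha^2}\Big(c_0+\frac{\log2}b\Big)\le\frac12,$$
provided $c_0$ is small and $b\ge b_0$ with $b_0$ large. Fix such constants, with $c_0\le1/200$.

If $b=1$ then, under $\gamma$, $\sqrt m\,T$ is a centered $\chi^2_{p-r}$ variable multiplied by an independent sign. Since $p-r\ge m/2$, the central limit theorem gives $\gamma[T>0]\le0.55$ once $\theta_0$ is small enough. By Pinsker's inequality, $P[T(z)>0]\le0.55+\sqrt{c_0/2}\le0.6$. In both cases (9) gives $P[d=g]\le0.7$. ■

For larger distortions a comparison of volumes suffices.

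**Proposition 8** *Let $M=\lceil100D^2\rceil$, let $x$ be uniform on $[0,M]^p$, and let $g$ identify which of the $M^p$ unit cubes contains $x$. If $t$ has distortion at most $D$ and $r\le p/2$, then $e_r(t)\ge1/2$.*

**Proof.** Since $\int e^{-\pi|z|^2}dz=1$, a ball of radius $\sqrt p/2$ has volume at most $e^{\pi p/4}$ in every dimension. Assume $t$ normalized. Then $\mathbf y_r$ lies in a ball $B\subset\mathbb R^r$ of volume at most $M^re^{\pi p/4}$. On each unit cube, the discarded coordinates lie in a ball of volume at most $e^{\pi p/4}$. Since $t^{-1}$ multiplies volumes by at most $D^p$,
$$P[d(\mathbf y_r)=g]\le\frac{D^p}{M^p}\sum_i\mathrm{vol}(B\cap\{d=i\})\,e^{\pi p/4}\le\Big(\frac{5D}{\sqrt M}\Big)^p\le\frac12.$$
As $L^*=0$, the result follows. ■

### 3.4 Proof of Theorem 2

The first step is to check that $N\ge c_1\theta^{-1}\log k$ for an absolute $c_1>0$.

Suppose $\theta\le\theta_0$. In proposition 7 take $b=\lfloor\log_2k\rfloor$ if this is at least $b_0$, and $b=1$ otherwise. Then $b\ge(\log k)/(2b_0)$ and $N>c_0bm\ge c_0^2b/(2\theta)$.

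Suppose $\theta>\theta_0$. Then $\log M\le C\theta$ for an absolute $C$. Put $p=\lfloor\log k/\log M\rfloor$. Proposition 8 if $p\ge1$, and the trivial bound $N\ge1$ if $p=0$, give $N\ge\log k/(4\log M)$.

The second step is to check that $N\ge c_2\theta^{-1}\log(1/\delta)$. If $\log(1/\delta)\le10^4$, this follows from the first step. Otherwise put $p=\lfloor\log(1/\delta)/(5000\,\theta)\rfloor$. If $p=0$, use $N\ge1$. If $p\ge1$, then $p\theta\ge10^{-4}\log(1/\delta)\ge1$ and $e^{-5000p\theta}\ge\delta$, so proposition 6 gives $N>p/4$.

Averaging the two bounds and using (3) proves the lower bound of theorem 2. The upper bound was obtained in section 2. ■

## 4. EXACT REDUCTIONS

Consider now the requirement $e_r(t)=0$. For $1\le q<\infty$, let $R_q$ be the least $r\ge1$ for which it is met by a homeomorphism of $\mathbb R^p$ in $W^{1,q}_{\rm loc}$, that is, by one whose weak derivatives are locally $q$-integrable. The next two results locate a sharp change of behavior at $q=r$.

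**Proposition 9** *Let $2\le r<p$ and let $\mu$ be any probability on $\mathbb R^p$. There is a homeomorphism $t$ of $\mathbb R^p$, belonging to $W^{1,q}_{\rm loc}$ for all $q<r$, such that $x$ is a Borel function of $\mathbf y_r$ almost everywhere $(\mu)$. Moreover, for a constant $C=C(p)$, every unit lattice cube $Q$ and every $\lambda>0$,*
$$\mathrm{vol}\{x\in Q:\|\nabla t(x)\|>\lambda\}\le C\lambda^{-r}.\tag{10}$$

**Proof.** See appendix 7.1. ■

Taking $\mu=N_p(0,I)$ gives a single transformation that preserves the posterior probabilities in all problems with class densities. By (10), its derivative is even in weak $L^r$. With derivatives in $L^r$ no such transformation exists.

**Proposition 10** *Suppose the classes have priors $\pi_i$ and continuous densities $f_i$. Let $t$ be a homeomorphism whose first $r$ coordinates $u=(t_1,\dots,t_r)'$ belong to $W^{1,r}_{\rm loc}$. If $e_r(t)=0$, the open sets $O_i=\{\pi_if_i>\max_{j\ne i}\pi_jf_j\}$ have disjoint images under $u$.*

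**Proof.** See appendix 7.2. ■

**Theorem 11** *For every problem in $\mathbb R^p$ and every $1\le q<\infty$,*
$$R_q\le\min(p,\lfloor q\rfloor+1).$$
*Equality holds for equiprobable classes $N_p(0,I)$ and $N_p(0,S^2I)$ with $S>1$.*

**Proof.** The inequality follows from proposition 9. In the normal example $O_1$ is a nonempty ball and $O_2$ is the complement of its closure. If $r<p$, the level set of $u$ through a point of $O_1$ is closed and homeomorphic to $\mathbb R^{p-r}$. It is therefore unbounded, and meets $O_2$. By proposition 10, $e_r(t)=0$ is impossible when $r<p$ and $r\le q$. ■

In particular, no transformation of bounded distortion reduces this example exactly, so a positive tolerance is necessary in theorem 2.

## 5. A DATA BASED ALGORITHM

The transformation of theorem 4 depends on the unknown Bayes rule. Fix $r\le p$, $D>1$ and a function $\varphi$ satisfying (1). Given $n\ge2$ independent observations of $(x,g)$, a sample version can be built as follows.

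- Step *i)* Partition $\mathbb R^p$ into cubes of side $h_n$, where $h_n\to0$ and $nh_n^p\to\infty$. Place the origin of the grid at $h_nV$, with $V$ uniform on $[0,1]^p$ and independent of the data. Label each cube by majority vote.
- Step *ii)* Shrink each cube about its center by the factor $1-1/n$. Let $K_i$ be the union of the closed shrunken cubes with label $i$.
- Step *iii)* Draw $\omega$ uniformly and independently, and form the transformation (2) and the rule $d_\omega$ of lemma 3.

**Corollary 12** *The estimated transformation has distortion at most $D$. For every distribution of $(x,g)$, the conditional probability of error $L_n$ of the reduced rule satisfies*
$$\limsup_{n\to\infty}EL_n\le L^*+ke^{-r\kappa(D)}.$$

**Proof.** For each fixed $V$, the class frequencies in the cubes estimate the posterior probabilities consistently in mean square (Györfi, Kohler, Krzyżak and Walk, 2002, theorem 4.2). By dominated convergence, the expected error of the rule in step *i)* tends to $L^*$. Because the origin is random, a new point falls outside $\bigcup_iK_i$ with probability at most $p/n$. By lemma 3, the reduced rule differs from the rule in step *i)* with probability at most $p/n+(k-1)\beta^r$. The conclusion follows from (1). ■

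## 6. FINAL COMMENTS

Theorems 2 and 11 determine the largest possible intrinsic dimension under two kinds of regularity, the first up to a constant factor and the second exactly. They also indicate how a nonlinear reduction should be interpreted. A fitted transformation of distortion $D$ that loses at most $\delta$ with $\lceil\log(k/\delta)/\kappa(D)\rceil$ coordinates is not, by itself, evidence of low dimensional structure, since every distribution admits one.

The classical Johnson–Lindenstrauss lemma, whose optimality is studied by Larsen and Nelson (2017) and Jain (2026), preserves the distances within a finite set in the reduced space. In theorem 4 all distances are nearly preserved in the full space, and the reduced space retains the decision. Applications of random projections to classification, such as Arriaga and Vempala (2006), assume a margin, and the number of coordinates depends on it. Here the separation between the sets $K_i$ affects only the period $\rho$.

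Proposition 9 is related to the Sobolev homeomorphisms with derivatives of low rank constructed by Hencl (2011), Liu and Malý (2016) and Faraco, Mora-Corral and Oliva (2018). The exponent $r$ is critical for rank deficiency in that work, and the repeated laminations of appendix 7.1 follow the same general idea. The additional conclusion here is that $r$ coordinates determine all $p$ features almost everywhere.

Some limitations should be noted. The constant $c$ of theorem 2 has not been optimized. The lower bound concerns the supremum over $p$, and is not asserted for each larger $p$ separately. The period $\rho$ depends on the problem and may be very small, so the reduced coordinates may have to be recorded with high precision. Finally, corollary 12 does not claim a faster rate of learning than that of the original rule.

## 7. APPENDIX

### 7.1 Proof of Proposition 9

The map $t$ is the limit of smooth maps $t_n(x)=(u^n_1(x),\dots,u^n_r(x),x_{r+1},\dots,x_p)'$, starting from the identity $t_1$. Each $t_n$ equals the identity outside a compact set and satisfies, with $a^n_j=\partial_ju^n_j$,
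$$\sum_{l\ne j}|\partial_lu^n_j|<a^n_j/2,\qquad j=1,\dots,r.\tag{11}$$
Considering the largest coordinate of $x-\tilde x$, one sees from (11) that $|t_n(x)-t_n(\tilde x)|\ge c_n|x-\tilde x|$ for some $c_n>0$. Thus $t_n$ is a bi-Lipschitz diffeomorphism. Put $J_n=\prod_ja^n_j$.

*The inductive step.* Let $j_n(x)$ be the first index minimizing $a^n_j(x)$. Put $H_n(x)=2^{n+2}$ if this minimum is less than $2^{-n}$, and $H_n(x)=4$ otherwise. For each of the $2r$ pairs $\tau=(j,H)$ choose a compact set $K_\tau\subseteq\{(j_n,H_n)=\tau\}$, in such a way that $\mu(\bigcup_\tau K_\tau)\ge1-2^{-n}$. Choose smooth functions $\chi_\tau:\mathbb R^p\to[0,1]$, equal to one on $K_\tau$, with disjoint compact supports on which
$$Ha^n_j<4\min_la^n_l+4.\tag{12}$$
This is possible because (12) holds on $K_\tau$. Choose $0<\eta_n<4^{-n}/2$ with
$$2\eta_n\sup_{j,x}a^n_j(x)<\min\Big(2^{-n-1},\ \inf_{j,x}a^n_j(x)\Big).\tag{13}$$
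Let $h_H$ be smooth, with $h_H(s+1)=h_H(s)+1$, $0<h_H'\le H$, and $h_H(s)=\eta_ns$ on $[0,1-2/H]$. Put $w_H(s)=h_H(s)-s$. Let $\psi_n(x)=2^{-n}\Phi(x_i)$, where $\Phi$ is the normal distribution function and $i\equiv n\pmod p$.

For $\rho_n>0$ and $\omega_n\in[0,1]$, define on the support of $\chi_\tau$, $\tau=(j,H)$,
$$\zeta_n=u^n_j/\rho_n-\psi_n-\omega_n,\qquad u^{n+1}_j=u^n_j+\rho_n\chi_\tau\,w_H(\zeta_n),$$
and leave everything else unchanged. On that support, uniformly in $x$ and $\omega_n$ as $\rho_n\to0$,
$$\nabla u^{n+1}_j=\big[1-\chi_\tau+\chi_\tau h_H'(\zeta_n)\big]\nabla u^n_j+O(\rho_n).\tag{14}$$

*Choice of $\rho_n$.* For a unit lattice cube $Q$ and an integer $\lambda\ge1$, put
$$E_n=E_n(Q,\lambda)=\{x\in Q:\max_{m\le n}J_m(x)\le\lambda^r\}.$$
Take $\rho_n$ so small that, for every $\omega_n$:

(a) inequality (11) holds for $n+1$, and $a^{n+1}_j\le4J_n^{1/r}+5$ on the support of $\chi_{(j,H)}$;

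(b) $a^{n+1}_j\le2\eta_n\sup_{l,x}a^n_l(x)$ at the points of $K_{(j,H)}$ where $\zeta_n\in[0,1-2/H]$ modulo one;

(c) $\int_{E_n}J_{n+1}\le\int_{E_n}J_n+2^{-n}$ for all $Q$ and $\lambda$;

(d) $\rho_n\max(1,\mathrm{Lip}(t_n^{-1}))\le2^{-n}$ and, if $n\ge2$, $\rho_n\le\eta_{n-1}\rho_{n-1}/2$.

Conditions (a) and (b) follow from (12), (14) and compactness. For (c), only finitely many cubes meet the supports, and each gives finitely many distinct sets $E_n$ because $J_1,\dots,J_n$ are bounded. By (14),
$$J_{n+1}-J_n=\sum_\tau J_n\chi_\tau w_H'(\zeta_n)+O(\rho_n).$$
The function $w_H'$ has an absolutely convergent Fourier series without constant term. After the change of variable $y=t_n(x)$, the Riemann–Lebesgue lemma shows that the integral of this expression over $E_n$ tends to zero, uniformly in $\omega_n$.

*Choice of $\omega_n$.* Put
$$I_n=\{s\in\mathbb R:\ s/\rho_n-\omega_n\in[-2^{-n},2^{1-n}]\text{ modulo one}\}.$$
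Let $F_n$ be the set of $x\in\bigcup_\tau K_\tau$ such that $\zeta_n(x)\in[0,1-2/H_n(x)]$ modulo one and $u^n_l(x)\notin I_n$ for all $l\le r$. Averaging over a uniform $\omega_n$ shows that it can be chosen so that
$$\mu(F_n^c)\le\tfrac12\,\mu(H_n=4)+5r\,2^{-n}.\tag{15}$$

*Regularity of the limit.* By (d), both $|t_{n+1}-t_n|$ and $|t_{n+1}^{-1}-t_n^{-1}|$ are at most $2^{-n}$. Hence $t_n$ converges uniformly to a homeomorphism $t$. Denote its first $r$ coordinates by $u$.

Fix $Q$ and $\lambda$, and put $V_n=\lambda^r\mathrm{vol}(Q\setminus E_n)+\int_{E_n}J_n$. Since $J_{n+1}>\lambda^r$ on $E_n\setminus E_{n+1}$, condition (c) gives $V_{n+1}\le V_n+2^{-n}$. As $V_1=1$,
$$\mathrm{vol}\{x\in Q:\sup_nJ_n(x)>\lambda^r\}\le2\lambda^{-r}.$$
By (a) and induction, $a^n_j\le4\sup_mJ_m^{1/r}+5$ everywhere. By (11), the function $G=\sup_n\|\nabla t_n\|$ then satisfies the tail bound (10), and is locally $q$-integrable for $q<r$. For $1<q<r$, weak compactness gives $t\in W^{1,q}_{\rm loc}$ and $\|\nabla t\|\le G$ almost everywhere.

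*Recovery of $x$.* By (b) and (13), on $F_n$ one has $j_{n+1}=j_n$ and $H_{n+1}\ne4$. From (15),
$$\mu(F_{n+1}^c)\le\tfrac12\mu(F_n^c)+5r\,2^{-n-1},$$
so $\sum_n\mu(F_n^c)<\infty$. The Borel set $F=\liminf_nF_n$ therefore has probability one.

Let $x\in F$. For all large $n$, $j_n(x)$ equals a fixed index $j$, and only coordinate $j$ is modified at $x$. Thus, for $l\ne j$ and large $n$, $u_l(x)=u^n_l(x)\notin I_n$. On the other hand, for large $n$,
$$u^{n+1}_j(x)/\rho_n-\psi_n(x)-\omega_n=h_H(\zeta_n(x))\in[0,\eta_n]\quad\text{modulo one},$$
and $|u_j-u^{n+1}_j|\le\sum_{m>n}\rho_m\le\eta_n\rho_n$. Hence
$$\mathrm{dist}\big(u_j(x)/\rho_n-\omega_n-\psi_n(x),\ \mathbb Z\big)\le4^{-n},\tag{16}$$
and in particular $u_j(x)\in I_n$ for large $n$. So $u(x)$ determines $j$.

If $x,\tilde x\in F$ and $u(x)=u(\tilde x)$, they have the same index $j$. Then (16) gives $|\Phi(x_i)-\Phi(\tilde x_i)|\le2^{1-n}$ for all large $n\equiv i\pmod p$, so $x=\tilde x$. A one-to-one Borel map on a Borel set has a Borel image and a Borel inverse (Kechris, 1995, corollary 15.2). This completes the proof. ■

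### 7.2 Proof of Proposition 10

The proof rests on the following claim. *Let $O\subseteq\mathbb R^p$ be open, $x_0\in O$, and let $T\subseteq\mathbb R^r$ be a Borel set such that $O\cap u^{-1}(T)$ is Lebesgue null. Then $T$ is null in a neighborhood of $u(x_0)$.*

Write $t(x_0)=(u_0,v_0)$. Let $B$ be a closed ball in $\mathbb R^r$, with center $u_0$ and radius $3a$, such that $t^{-1}(B\times\{v_0\})\subset O$. Let $B_0$ be the open concentric ball of radius $a$. Approximate $z\mapsto t^{-1}(z,v_0)$ uniformly on $B$ by a smooth map $\phi$. If the approximation is close enough then, for all small $h\in\mathbb R^p$, $\phi(B)+h\subset O$ and the map $w_h(z)=u(\phi(z)+h)$ satisfies $|w_h(z)-z|<a$ on $B$.

Mollifications $u_\epsilon$ converge to $u$ locally uniformly and in $W^{1,r}_{\rm loc}$. By Fubini's theorem, one can fix a small $h$ and a sequence $\epsilon\to0$ such that $w_h^{-1}(T)$ is null and $u_\epsilon(\phi+h)\to w_h$ both uniformly and in $W^{1,r}(B)$. A smooth map $w$ within distance $a$ of the identity on $B$ has degree one at every point of $B_0$. Therefore
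$$\int_B\psi(w)\det\nabla w\,dz=\int\psi\,dz$$
for every continuous $\psi$ with compact support in $B_0$. The determinants converge in $L^1(B)$, so this identity also holds for $w_h$. The image under $w_h$ of the signed measure $\det\nabla w_h\,dz$ thus agrees with Lebesgue measure on $B_0$. Since $w_h^{-1}(T)$ is null, so is $T\cap B_0$, which proves the claim.

Now let a rule $d(u(x))$ attain $L^*$. Then $d(u(x))=i$ for Lebesgue almost every $x\in O_i$. By the claim with $T=\{d\ne i\}$, one has $d=i$ almost everywhere near each point of $u(O_i)$. No point can have this property for two different labels. ■
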